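# Short Proofs of the Round and Sample-Size Bounds for Partitioning in Parallel Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed sorting algorithms commonly choose their splitters in rounds, each of which samples some keys and computes their global ranks. Yang, Harsh and Solomonik showed that on $p$ processors a balanced partition can be found with high probability in $O(\log^* p)$ rounds of $O(p/\log^* p)$ samples. They also showed that comparison-based algorithms with $O(p)$ samples per round need $\Omega(\log^* p)$ rounds. We give short, self-contained proofs of both bounds. For the upper bound, one application of Chebyshev's inequality controls the progress of all rounds at once. For the lower bound, an input generated by independent coin flips makes the distribution theory of runs unnecessary. Our lower bound assumes that splitters are chosen among the sampled keys and that each processor holds at least $4\log p$ keys. In that setting, the same proofs show that for each fixed $T$, the optimal sample size per round of a $T$-round algorithm is $\Theta(p\log^{(T)}p)$. The case $T=1$ recovers the known $\Omega(p\log p)$ bound.

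## 1 Introduction

### 1.1 Background

Moving keys between processors is a major cost of sorting on a distributed machine. Partition-based algorithms therefore begin by finding $p-1$ splitters that cut the sorted order into nearly equal buckets, after which each key is sent directly to its destination. *Sample sort* [3] takes its splitters from one sample of size $\Theta(p\log p)$. A smaller sample is enough if it is drawn over several rounds, because the global ranks of earlier samples, called their *histogram*, show where splitters are still missing.

Yang, Harsh and Solomonik [13] determined how many rounds this takes when each round has $O(p)$ samples. The answer is $\Theta(\log^* p)$. Their upper bound analyzes two phases, applies a concentration bound to the progress of every round, and uses a result of [5] for the last round. Their lower bound counts long runs of unsampled intervals, using Mood's formulas [10] for the mean and variance of the number of runs.

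### 1.2 Our contribution

We reprove the three theorems of [13], using Chebyshev's inequality, convexity and one standard Chernoff bound.

First (Section 2), we show that the Histogram Partitioning algorithm of [13] finds a 2-balanced partition within $13\log^* p$ rounds of at most $6p/\log^* p$ samples, with probability $1-O(1/p)$. We draw all of the algorithm's randomness in advance and bound one sum of independent variables. The bound on the number of rounds then follows deterministically. We also prove the extension to imbalance $1+\epsilon$. Together these give [13, Theorem 6].

Second (Section 3), we consider comparison-based algorithms that choose splitters among sampled keys, with at least $4\log p$ keys per processor. We show that $T$ rounds of $Kp$ samples, where $K\ge1$, produce a 2-balanced partition with worst-case success probability at most
$$\frac{1+\exp^{(T)}(24K)}{p}.$$
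This inequality contains both the one-round bound [13, Theorem 17] and the $\Omega(\log^* p)$ bound [13, Theorem 23]. It improves the latter to $\log^* p-O(1)$.

### 1.3 Related work

For constant imbalance, AMS-sort [1] uses one histogram round with $O(p\log p)$ samples. Histogram Sort with Sampling (HSS), by Harsh, Kale and Solomonik [5], uses $O(\log\log p)$ rounds of $O(p)$ samples. Histogram Partitioning [13] is HSS with a different sampling rate. Goodrich [4] studies sorting in the general BSP model, where many more keys can move in each step. The lower bounds here do not apply to that model.

The closest work is [13], and we know of no later simplification of its proofs. We take from it the algorithm and the bound on the size of the sampled region. We also take the idea of dividing the hard input into parts in which each processor owns at most one block, and the plan of counting surviving regions with a second-moment bound. What is new is the control of all rounds by one event in Lemma 2, and the ordering of blocks by coin flips in Construction 5.

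The general techniques are classical. Exponential clocks are a standard tool for coupon collecting [7], and [5] already notes that a round can be viewed as sampling from the whole input and discarding unneeded keys. Revealing a random input gradually is in the spirit of MacKenzie's random adversary [9]. Similar tower recurrences occur in parallel load balancing [8], and a tradeoff of the same iterated-logarithm form is known for sparse set disjointness [11].

### 1.4 Problem Statement

Each of $p\ge2$ processors holds $n$ keys, and all $N=pn$ keys are distinct. Keys are accessed only through comparisons. We write $R(x)\in\{1,\dots,N\}$ for the rank of key $x$. A *partition* is a sequence of splitter keys $s_1\le\dots\le s_{p-1}$, with the conventions $R(s_0)=0$ and $R(s_p)=N$.

**Definition 1.** A partition is *$\Delta$-balanced* if $R(s_{i+1})-R(s_i)\le\Delta n$ for all $0\le i<p$.

Logarithms are natural, and $\log^{(t)}$ and $\exp^{(t)}$ denote $t$-fold iterates. The number $\log^* x$ is the least integer $t\ge0$ with $\exp^{(t)}(1)\ge x$. Table 1 lists the remaining notation.

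| Used in | Symbol | Meaning |
|---|---|---|
| upper bound | $K$ | sampling parameter |
| | $W_t$ | splitters still undetermined after round $t$ |
| | $\gamma_t$, $\psi_t$ | eligible keys and sampling probability in round $t$ |
| lower bound | $T$ | number of rounds |
| | $Kp$ | maximum number of samples in a round |
| | $D_t$ | number of parts alive after round $t$ |

*Table 1: Notation.*

We use the following Chernoff bound [2, Chapter 1]. If $X$ is a sum of independent indicator variables and $\mathbb E[X]\le\mu$, then
$$\Pr[X\ge2\mu]\le e^{-\mu/3}.\tag{1}$$

### 1.5 Cost and Execution Model

As in [13], we count rounds and samples. In a round, the processors choose a sample, share it, and compute its global ranks by adding local ranks. The final splitters must be sampled keys.

For the lower bound we give the algorithm more information. A key is *named* by its processor and its position in that processor's sorted list. In each round the algorithm names at most $Kp$ keys, as an arbitrary function of its random bits and earlier answers. It is then told how each of these keys compares with every key of the input.

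This covers every comparison-based algorithm in the BSP model [12] that communicates at most $Kp$ distinct keys per superstep, splitters included. Indeed, any comparison made by a processor is either between two of its original keys or involves a communicated key. One round therefore simulates one superstep, however much other data is sent.

**Collective operations.** A gather, broadcast or reduction of $q\ge\sqrt p$ words takes $O(1)$ supersteps and has BSP communication cost $O(q)$. For a reduction, perform a reduce-scatter within groups of about $\min(p,q)$ processors and then combine across groups. A broadcast reverses these steps. So a round with at most $q$ samples takes $O(1)$ supersteps and costs $O(q)$.

## 2 Sample Round Complexity Upper Bound

We first recall the algorithm, with a general sampling parameter $K>0$, and then bound its number of rounds. Nothing in this section's analysis depends on which processor holds which key.

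### 2.1 Histogram Partitioning

For $0\le i<p$, let the *interval* $J_i$ consist of the keys of ranks $in+1,\dots,(i+1)n$. Splitter $i\ge1$ is *determined* once some key of $J_i$ has been sampled, and that key serves as $s_i$. When all splitters are determined, the partition is 2-balanced. Let $W_t$ be the set of splitters that are undetermined after round $t$, so $W_0=\{1,\dots,p-1\}$. A *gap* is a maximal run of consecutive unsampled keys in the global order.

As long as $W_{t-1}\neq\emptyset$, round $t$ proceeds as follows.

- Let $\gamma_t$ be the union of the gaps that contain an interval $J_i$ with $i\in W_{t-1}$. Each processor recognizes its keys in $\gamma_t$ by comparing them with earlier samples.
- Sample each key of $\gamma_t$ independently with probability $\psi_t=\min\{1,\,Kp/(n|W_{t-1}|)\}$.
- Share the sample, compute its ranks, and obtain $W_t$.

After termination we set $W_t=\emptyset$. The algorithm analyzed in [13] is the case $K=1/\log^* p$.

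A gap that contains $k\ge1$ undetermined intervals reaches into at most one more interval on each side, so it has at most $(k+2)n\le3kn$ keys. Hence $|\gamma_t|\le3n|W_{t-1}|$. Given the past, the expected sample size is thus at most $3Kp$, and (1) gives
$$\Pr[\text{round } t \text{ has more than } 6Kp \text{ samples}]\le e^{-Kp}.\tag{2}$$

### 2.2 Running Time Upper Bound

Think of each key as carrying an alarm clock set to a random time. A round advances the time and collects the eligible keys whose alarms have rung. The number of undetermined splitters decays exponentially with time, and each round advances the time in inverse proportion to that number.

**Lemma 2.** *Let $u_0=K/6$ and $u_{t+1}=u_te^{u_t}$. For every input, with probability at least $1-3/p$,*
$$|W_t|\le\frac{Kp}{3u_t}\qquad\text{for all }t\ge0.$$

*Proof.* Give each key an independent exponential variable of mean $n$, its *clock*. Put $\tau_0=0$ and define $\tau_t$ by $1-e^{-(\tau_t-\tau_{t-1})/n}=\psi_t$. Let round $t$ sample the keys of $\gamma_t$ whose clocks are at most $\tau_t$. The sets $\gamma_t$ are nested, so all that earlier rounds reveal about the clocks in $\gamma_t$ is that they exceed $\tau_{t-1}$. By memorylessness, these keys are sampled independently with probability $\psi_t$, as the algorithm requires. Since $1-e^{-x}\le x$,
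$$\tau_t-\tau_{t-1}\ge Kp/|W_{t-1}|.\tag{3}$$
This also holds when $\psi_t=1$, in which case $\tau_t=\infty$ and the algorithm finishes.

Let $E_i$ be the smallest clock in $J_i$. The $E_i$ are independent exponential variables of mean 1, so $e^{E_i/3}$ has mean $3/2$ and variance $3/4$. By Chebyshev's inequality, with probability at least $1-3/p$,
$$\sum_{i=0}^{p-1}e^{E_i/3}\le2p.$$
Assume this event. Every $i\in W_t$ has $E_i>\tau_t$, so $|W_t|\le2pe^{-\tau_t/3}$ in every round.

It now suffices to show that $e^{\tau_t/3}\ge u_t/u_0$ while the algorithm runs. This is true for $t=0$. If it is true for $t$, then $|W_t|\le2pu_0/u_t=Kp/(3u_t)$. By (3), $\tau_{t+1}\ge\tau_t+3u_t$, and so $e^{\tau_{t+1}/3}\ge u_te^{u_t}/u_0=u_{t+1}/u_0$. ∎

The upper bound follows by iterating the recurrence.

**Theorem 3.** *Let $L=\log^* p$ and $K=1/L$. For every input, with probability $1-O(1/p)$, Histogram Partitioning finds a 2-balanced partition within $13L$ rounds of at most $6p/L$ samples each. It then uses $O(\log^* p)$ BSP supersteps and has total communication cost $O(p)$.*

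*Proof.* While $u_t\le1$, the inequality $e^{-u_t}\le1-u_t/2$ gives $1/u_{t+1}\le1/u_t-1/2$. Since $1/u_0=6L$, we get $u_{12L}\ge1$. From then on $u_{t+1}\ge e^{u_t}$, so $u_{13L}\ge p$ and Lemma 2 gives $|W_{13L}|<1$. The sample sizes are bounded by (2). The total failure probability is at most $3/p+13Le^{-p/L}=O(1/p)$. ∎

For imbalance $1+\epsilon$, [13, Section 2.1] allows $O(\log(1/\epsilon))$ further rounds of cost $O(p)$ each, and refers to [5] for the analysis. We obtain this bound by placing some steps of Hoare's selection algorithm [6] between two runs of Histogram Partitioning.

**Theorem 4.** *Let $0<\epsilon\le1$. For every input, with probability $1-O(1/p)$, a $(1+\epsilon)$-balanced partition can be found using $O(\log^* p)$ rounds of total cost $O(p)$, together with $O(\log(2/\epsilon))$ rounds of cost $O(p)$ each.*

*Proof.* Apply Theorem 3. For $1\le i<p$, let $G_i$ be the current gap containing the key of rank $in$, or the empty set if that key has been sampled. These gaps are disjoint, and each has at most $2n$ keys.

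In each of the next $r=\lceil\log_{3/2}(64/\epsilon^2)\rceil$ rounds, sample one uniformly random key from each nonempty $G_i$. (A reduction of length $p-1$ over random priorities selects these keys.) If $G_i$ has $x\ge1$ keys before such a round, its expected squared size afterwards is at most
$$\frac1x\sum_{j=1}^x\big((j-1)^2+(x-j)^2\big)\le\frac23x^2.$$
Conditional on the first run, the resulting sizes $|G_i|$ are independent and satisfy $\mathbb E[|G_i|^2]\le(\epsilon n/4)^2$. By Chebyshev's inequality, $\sum_i|G_i|\le(p-1)\epsilon n/2$ except with probability at most $1/(p-1)$.

Put $h=\lceil\epsilon n/2\rceil$. Pad $\bigcup_iG_i$ to $ph$ keys with dummy keys smaller than all real keys, and apply Theorem 3 to this set, with intervals of $h$ keys. The lowest interval contains only dummies, and every other interval receives a sample. Afterwards, therefore, $|G_i|\le2h-2<\epsilon n$ for every $i$. Let $s_i$ be the smallest sampled input key of rank at least $in$. Then $in\le R(s_i)\le(i+\epsilon)n$, so the partition is $(1+\epsilon)$-balanced. ∎

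## 3 Partitioning Round Complexity Lower Bound

An algorithm cannot output a $\Delta$-balanced partition if it leaves more than $\Delta n$ consecutive keys unsampled. We show that this is likely to happen, in three steps.

- We divide the input into parts and order the blocks of each part by coin flips. Blocks that never flip heads form a long run at the top of their part.
- We call a part alive as long as each block sampled from it flips heads in the round in which it is sampled. In every round, the parts survive independently with explicit probabilities.
- We show that the number of living parts falls no faster than the reciprocal of a tower of exponentials.

Fix integers $T\ge1$ and $\Delta\ge2$ and a real number $K\ge1$. Assume $n\ge4\log p$, and put
$$a_t=\exp^{(t)}(12\Delta K).$$
We will bound the success probability by $(1+a_T)/p$. This bound is trivial unless $p>a_T$, so until it is proved we assume $p>a_T\ge e^{12\Delta}$.

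### 3.1 The Input Distribution

**Construction 5.** Generate the input as follows.

1. Deal $N$ keys, in increasing order, cyclically to the $p$ processors.
2. Starting from the smallest key, form $m=\lfloor p/(3\Delta)\rfloor$ *parts* of $3\Delta n$ consecutive keys. A *block* is a nonempty set consisting of all keys that one processor holds in one part.
3. Flip $T$ coins for each block, all independently, where coin $t$ shows heads with probability $5^{-t}$. The *level* of a block is the index of its first heads, or $\infty$ if it has none.
4. Redefine the order of the keys within each part. Arrange its blocks by increasing level, break ties by processor number, and keep the order inside each block. All other comparisons are unchanged.

A processor has at most one block in each part, so step 4 leaves its sorted list unchanged. In particular, the name of a key determines its part and block, whatever the coins show.

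**Lemma 6.** *With probability at least $1-1/p$, every part has more than $\Delta n$ keys in blocks of level $\infty$.*

*Proof.* A part has $b=\min(p,3\Delta n)\ge24\log p$ blocks. Each has finite level with probability at most $\sum_{t\ge1}5^{-t}=1/4$. By (1), the probability that at least half of them have finite level is at most $e^{-b/12}\le p^{-2}$. Block sizes within a part differ by at most one, hence by a factor of at most two. Any set of more than half of the blocks therefore holds more than a third of the part's $3\Delta n$ keys. A union bound over the parts completes the proof. ∎

### 3.2 Progress in One Round

Fix a deterministic algorithm with $T$ rounds and at most $Kp$ samples per round. A block is *sampled* in a round if one of its keys is.

**Definition 7.** Initially every part is *alive*. A living part stays alive in round $t$ if coin $t$ shows heads for each of its blocks sampled in that round. Otherwise it is *dead* from then on. Let $D_t$ be the number of parts alive after round $t$.

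We expose the coins gradually. Once the algorithm has named its sample for round $t$, we expose coin $t$ of every block in a living part. We then expose all remaining coins of the parts that have just died.

**Lemma 8.** *Condition on the coins exposed before round $t$, and suppose $D_{t-1}>0$. Then $D_t$ is a sum of independent indicator variables, and its mean is at least*
$$D_{t-1}\,5^{-tKp/D_{t-1}}.$$

*Proof.* After any round $r$, the exposed coins determine every answer the algorithm has received. Only comparisons between two blocks of the same part depend on coins. In a dead part, all coins are exposed. In a living part, every block sampled so far has a known level of at most $r$, and every other block has a level that is either known or known to exceed $r$. This decides each comparison involving a sampled key.

By induction on the rounds, each sample, and hence each choice of which coin to expose next, is a function of the coins already exposed. The unexposed coins thus remain independent with their original distributions.

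Suppose that round $t$ samples $k_j$ blocks of the $j$th living part, so that $\sum_jk_j\le Kp$. These parts survive independently, with probabilities $5^{-tk_j}$. By convexity, $\sum_j5^{-tk_j}\ge D_{t-1}5^{-tKp/D_{t-1}}$. ∎

### 3.3 Bound for Any Number of Rounds

**Theorem 9.** *Let $T\ge1$ and $\Delta\ge2$ be integers, let $K\ge1$, and let $n\ge4\log p$. For every randomized algorithm in the model of Section 1.5 with $T$ rounds of at most $Kp$ samples, there is an input on which it finds a $\Delta$-balanced partition with probability at most*
$$\frac{1+\exp^{(T)}(12\Delta K)}{p}.$$

*Proof.* By averaging over the algorithm's random bits (the easy direction of Yao's principle), it suffices to prove the bound for a deterministic algorithm on the input of Construction 5.

Put $d_t=2(t+1)Kp/a_t$. Then $D_0=m\ge p/(6\Delta)=d_0$. Condition on any history before round $t$ with $D_{t-1}\ge d_{t-1}$, and write $a=a_{t-1}$. The bound in Lemma 8 increases with $D_{t-1}$, so the conditional mean $\mu$ of $D_t$ satisfies
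$$\mu\ \ge\ \frac{2tKp}{a}\,5^{-a/2}\ \ge\ 8tKp\,e^{-a}\ =\ \frac{8tKp}{a_t}\ \ge\ 2d_t.$$
The second inequality uses $(e/\sqrt5)^a\ge4a$, which holds for $a\ge24$. A sum of independent indicators has variance at most its mean, so Chebyshev's inequality bounds the conditional probability of $D_t<d_t$ by $4/\mu\le a_t/(2p)$.

Since $a_t\ge2a_{t-1}$, these bounds sum to at most $a_T/p$ over $t=1,\dots,T$. Except with that probability, $D_T\ge d_T>0$, so some part is alive at the end. No block of level $\infty$ in that part has been sampled, because all coins of such a block show tails. These blocks are consecutive in the global order. By Lemma 6, outside a further event of probability at most $1/p$, they hold more than $\Delta n$ keys, and the algorithm fails. ∎

Both lower bounds of [13] follow by taking $\Delta=2$ in the next corollary.

**Corollary 10.** *Fix $\rho>0$ and an integer $\Delta\ge2$. Let $p$ be sufficiently large and $n\ge4\log p$. Suppose that an algorithm in the model of Section 1.5 uses $T\ge1$ rounds of at most $Kp$ samples, where $K\ge1$, and finds a $\Delta$-balanced partition with probability at least $\rho$ on every input.*

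1. *If $T=1$, then $Kp=\Omega(p\log p)$.*
2. *In general, $T\ge\log^* p-\log^*(12\Delta K)-1$. In particular, $O(p)$ samples per round require $\log^* p-O(1)$ rounds.*

*Proof.* Theorem 9 gives $\exp^{(T)}(12\Delta K)\ge\rho p-1$. For the first claim, take logarithms. For the second, $\rho p-1\ge\log p$ when $p$ is large, so $\exp^{(T+1)}(12\Delta K)\ge p$. Now apply $\log^*$ to both sides. ∎

Lemma 2 and Theorem 9 also match between these two extremes.

**Corollary 11.** *Let $n\ge4\log p$, and let $T\ge1$ satisfy $\log^{(T)}p>25$. In the model of Section 1.5, the least sample size per round with which $T$ rounds find a 2-balanced partition, with probability greater than $1/2$ on every input, is $\Theta(p\log^{(T)}p)$. The implied constants are absolute.*

*Proof.* We use the inequality $\exp^{(T)}(x+1)\ge e\cdot\exp^{(T)}(x)$ for $x\ge0$, which follows by induction on $T$. Note also that $p>e^{25}$ and $T<\log^* p$.

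Suppose that $Kp$ samples per round suffice, and put $K'=\max(K,1)$. Theorem 9 gives $\exp^{(T)}(24K'+1)\ge e(p/2-1)\ge p$. Hence $K'\ge(\log^{(T)}p)/25>1$, and so $K=K'$ satisfies the lower bound.

For the upper bound, run Histogram Partitioning with $K=6(1+\log^{(T)}p)$. Then $u_0=1+\log^{(T)}p\ge1$, so $u_T\ge u_0\exp^{(T)}(u_0)\ge epu_0$. Lemma 2 gives $|W_T|\le2pu_0/u_T<1$, and (2) bounds every sample size by $6Kp$. The failure probability is at most $3/p+Te^{-Kp}<1/2$. ∎

## 4 Discussion and related work

**Why runs are not needed.** The proof in [13] allows an unsampled run to survive anywhere in a part, so it must follow both the number and the lengths of the runs. We follow only the run at the top of each part. The state of a part is then a single bit, and its survival probability is a product of coin probabilities. By Corollary 11, ignoring the other runs loses only a constant factor in the sample size.

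**Number of keys.** The distributions in [13] need at least $\sqrt p$ keys per processor for one round and $p^{1-o(1)}$ for many rounds. For large $p$, our assumption $n\ge4\log p$ is weaker than both. For the one-round bound it is optimal up to a constant factor, since sampling the entire input takes only $pn$ samples.

**Failure probability.** The proof of Lemma 2 applies from any intermediate state of the algorithm, using fresh clocks. For any fixed positive integer $c$, allowing $13c\log^* p$ rounds therefore reduces the failure probability in Theorem 3 to $O(p^{-c})$.

**Small imbalance.** A $(1+\epsilon)$-balanced partition with $\epsilon\le1$ is 2-balanced, so the lower bounds apply to it. They do not determine the optimal dependence on $\epsilon$.

## 5 Conclusion

Both sides of the $\Theta(\log^* p)$ bound for sample-based partitioning reduce to a one-variable recurrence. Exponential clocks give the recurrence for Histogram Partitioning. Independent coins give the recurrence for any comparison-based algorithm that picks its splitters among sampled keys, provided each processor holds at least $4\log p$ keys. In that setting the two recurrences also determine the optimal sample size per round, up to a constant factor, for every fixed number of rounds.
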